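# Globally Convergent One-Point Algorithms for Maximum Likelihood in Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Jensen, Johansen & Lauritzen found a fixed formula in the current mean and variance whose iterates, kept inside the parameter set, converge to the maximum likelihood estimate in any regular one dimensional exponential family where the estimate exists. We study the same problem in dimension $k\ge2$.

We give a piecewise rational formula in the first three cumulants and the distance to the boundary of the parameter set. In every regular family where the estimate exists, it converges from every starting value, and ultimately quadratically. It uses no line search, inner iteration, stored quantity or model dependent constant. When the parameter set is $R^k$, a single rational formula converges from almost every starting value.

Both formulas have the Newton-Raphson step as leading term for generic directions of the score. Among formulas with this property, three cumulants are necessary: each one based on the mean and variance alone fails, on an open set of starting values, in some family with finite support.

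*Key words*: Cumulants, exponential families, global convergence, Newton-Raphson algorithm, purely iterative algorithm, reciprocal likelihood.

## 1. INTRODUCTION

The simplest numerical methods compute the next value by a fixed formula from a few derivatives at the present value. These are the one-point iterations without memory of Traub (1964). Their convergence is usually only local. Jensen, Johansen & Lauritzen (1988, 1991) discovered an exception. In a regular one dimensional exponential family with mean $\tau$, variance $v$ and observation $x$, the iteration

$$\theta_{n+1}=\theta_n+\frac{x-\tau(\theta_n)}{v(\theta_n)+(x-\tau(\theta_n))^2},\tag{1.1}$$

modified to remain in the parameter set, finds the maximum likelihood estimate from any starting value whenever the estimate exists. For several parameters they placed (1.1) inside an outer loop of one dimensional maximizations. This leaves the question whether any single formula does in $k$ dimensions what (1.1) does in one.

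The usual safeguards do not answer it. Line searches evaluate the function at trial points, and the adaptive method of Malitsky & Mishchenko (2020) stores the previous iterate and step length. The damped and regularized steps of Nesterov & Nemirovskii (1994), Nesterov & Polyak (2006) and Mishchenko (2023) are fixed formulas once a smoothness constant of the model is supplied. The same holds for the globally convergent higher order method of Ahmadi, Chaudhry & Zhang (2023). No such constant serves all exponential families.

The corresponding question for roots of polynomials is classical. McMullen (1987) showed that no complex rational iteration converges generically for degree four or more, whereas Shub & Smale (1986) constructed one that uses complex conjugation. A polynomial of given degree is, however, determined by finitely many derivatives at one point, and an exponential family is not.

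We show below that three cumulants suffice in every dimension. Section 3 gives a piecewise rational algorithm which converges from every starting value in every regular family where the estimate exists. Section 4 gives a rational algorithm which converges from almost every starting value if, in addition, the parameter set is $R^k$. Section 5 shows that for $k\ge2$ neither is possible with two cumulants, provided the formula is of Newton type as defined in Section 2. That class contains (1.1), the damped and regularized Newton steps above, and our two algorithms.

These are results about which algorithms exist. Our constants are chosen to make the proofs short, and they give steps far too small for practical use.

## 2. EXPONENTIAL FAMILIES

Throughout, $k\ge2$. Let $\mu$ be a measure on $R^k$ whose support lies in no hyperplane, and let $x$ be interior to its convex support. The reciprocal likelihood function is

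$$K(\theta)=\int\exp\{\theta\cdot(y-x)\}\,\mu(dy).$$

We assume regularity, that is, $D=\{K<\infty\}$ is open and non-empty. Put $f=\log K$. With $X$ the canonical statistic and $Y=X-x$, let

$$g=E_\theta Y=\nabla f,\qquad V=\mathrm{var}_\theta Y=\nabla^2f,\qquad H=E_\theta YY^T=V+gg^T.$$

We use the following facts from Barndorff-Nielsen (1978). The function $f$ is analytic and strictly convex on $D$. The sets $\Lambda_c=\{f\le c\}$ are compact subsets of $D$. The map $g$ is a diffeomorphism onto an open set, and it vanishes at the maximum likelihood estimate $\hat\theta$. Convexity then gives a $c_0>0$ such that

$$g(\theta)\cdot(\theta-\hat\theta)\ge f(\theta)-f(\hat\theta)\ge c_0|\theta-\hat\theta|\quad\text{when }f(\theta)\ge f(\hat\theta)+1.\tag{2.1}$$

A *rule of order* $r\ge2$ is an iteration

$$\theta_{n+1}=\theta_n+F(g,V,\dots),$$

where $F$ is a fixed function of $g$ and the cumulants of orders $2,\dots,r$, all taken at $\theta_n$. To stay in $D$ it may also use the distance from $\theta_n$ to the complement $D^c$, which is infinite if $D=R^k$. No continuity is assumed. The rule is of *Newton type* if, for each fixed value of that distance,

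$$\lambda^{-1}F(\lambda g,V,\dots)\to-V^{-1}g\qquad(\lambda\downarrow0)\tag{2.2}$$

locally uniformly on some dense open set $\Omega$ of arguments $(g,V,\dots)$.

We single out the first coordinate and write

$$\theta=(u,t),\qquad g=(a,b),\qquad v=V_{11},$$

with $u$ and $a$ real. Let $e_1$ be the first unit vector. Let $q$ be the vector of the form $(q_1,b)$ with $(Vq)_1=0$. A move along $q$ leaves $a$ unchanged to first order. The third cumulants enter only through the continuous function

$$\kappa=100+\mathrm{tr}\,H+\mathrm{tr}\,V^{-1}+\sum_{i,j,l}(E_\theta Y_iY_jY_l)^2+\frac1{\mathrm{dist}(\theta,D^c)}.$$

Clearly

$$|g|\le\kappa^{1/2},\qquad\kappa^{-1}I\le V\le H\le\kappa I,\qquad|q|\le2\kappa^2|b|,$$

and a step of length at most $1/\kappa$ stays in $D$.

The convergence of (1.1) rests on the convexity of $K''$. The first lemma carries that idea to $k$ dimensions: the cumulants at two points control what happens between them. Primes now refer to a second point $\theta'$.

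**LEMMA 1.** *Let $\theta,\theta'\in D$ have $\kappa,\kappa'\le B$, and put $\Delta=\theta'-\theta$. Then*

(i) $|g'-g|\le B|\Delta|$;

(ii) $|g'-g-V\Delta|\le B^2|\Delta|^2$;

(iii) $(g'-g)\cdot\Delta\ge B^{-6}|\Delta|$ *if* $|\Delta|\ge B^{-4}$.

*Proof.* Let $p,p'$ be the two densities, and let $\ell=\int_0^1p^{1-s}p'^{\,s}ds\le(p+p')/2$. Then $p'-p=\ell\log(p'/p)$. Since this integrates to zero, $\log(p'/p)=\Delta\cdot(Y-m)$, where $m=\int Y\ell\,d\mu/\int\ell\,d\mu$. Hence $g'-g=S\Delta$ with

$$0\le S=\int(Y-m)(Y-m)^T\ell\,d\mu\le\int YY^T\ell\,d\mu\le(H+H')/2.$$

This proves (i).

Put $\beta=B^{1/2}\ge10$. If $|\Delta|\ge1/\beta$, the left side of (ii) is at most $2B|\Delta|\le B^2|\Delta|^2$. Otherwise put $Z=\Delta\cdot Y$, and note that $R=E_\theta e^Z=e^{f'-f}\le e^{g'\cdot\Delta}<3$. We have

$$Rg'=g+\bar H\Delta,\qquad\bar H=E_\theta\{YY^T(e^Z-1)/Z\}.$$

The inequalities $z/2\le(e^z-1)/z-1\le ze^z/2$ give

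$$\tfrac12E_\theta(YY^TZ)\le\bar H-H\le\tfrac12R\,E_{\theta'}(YY^TZ),$$

so that $\|\bar H-H\|\le\frac32\beta|\Delta|$. Also $R_0=R-1-g\cdot\Delta$ satisfies

$$0\le R_0\le\tfrac12E_\theta\{Z^2(1+e^Z)\}\le2B|\Delta|^2.$$

Now

$$g'-g-V\Delta=(\bar H-H)\Delta-(g\cdot\Delta)(g'-g)-R_0g'$$

has length at most $4\beta^3|\Delta|^2$, and (ii) follows.

For (iii), let $W=(Y-g)\cdot\Delta/|\Delta|$. Under $\theta$ it has mean zero and variance at least $1/B$, and $|EW^3|\le\beta+5\beta^3\le B^2$. Put $\chi(s)=\log Ee^{sW}$. From $e^z\ge1+z+z^2/2+z^3/6$ we obtain, at $s=B^{-4}$,

$$\chi(s)\ge\log\{1+s^2/(3B)\}\ge s^2/(4B).$$

The derivative of $\chi$ at $|\Delta|$ is $(g'-g)\cdot\Delta/|\Delta|$. By convexity it is at least $\chi(s)/s\ge B^{-6}$. ∎

The next lemma describes a small step $d$ followed by a move, possibly long, close to the first axis.

**LEMMA 2.** *Let $\kappa,\kappa'\le B$ and*

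$$\theta'=\theta+d-\sigma h(e_1+\omega),$$

*where $\sigma=\pm1$, $h\ge0$ and $|d|,|\omega|\le B^{-8}$. Suppose that $\sigma(a-a')\le B^{-7}$. Put $\bar a=a+(Vd)_1$ and $\mathcal E=2B^2|d|^2$. Then*

$$\sigma(a'-\bar a)\le\mathcal E-h/(2B),\qquad|g'-g-Vd|\le\mathcal E+2Bh.\tag{2.3}$$

*Proof.* Suppose that $\Delta=\theta'-\theta$ has length at least $B^{-4}$. Then $h\le2|\Delta|$. Using Lemma 1(i) and $|g'-g|\le2B^{1/2}$, we get

$$(g'-g)\cdot\Delta\le hB^{-7}+B|\Delta||d|+2B^{1/2}h|\omega|\le4B^{-7}|\Delta|.$$

This contradicts Lemma 1(iii). Thus $|\Delta|<B^{-4}$ and $h\le2B^{-4}$. By Lemma 1(ii),

$$|g'-g-Vd+\sigma hVe_1|\le Bh|\omega|+\mathcal E+2B^2h^2|e_1+\omega|^2\le\mathcal E+h/(2B).$$

Since $v\ge1/B$ and $|Ve_1|\le B$, both inequalities follow. ∎

## 3. AN ALGORITHM BASED ON THREE CUMULANTS

Define

$$\varepsilon=\kappa^{-10},\qquad\rho=\begin{cases}a^{1/2}&\text{if }0<a<|g|^2,\\|g|&\text{otherwise.}\end{cases}$$

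Thus $\rho\le|g|$ always, and $\rho^2\le a$ when $a>0$. The algorithm is $\theta_{n+1}=\theta_n+d(\theta_n)$, where

$$d=\begin{cases}\kappa^{-2}(\varepsilon^4-a)\,e_1&\text{if }\rho>\varepsilon&\text{(type I)},\\[2pt]-a^3q-a^5v^{-1}e_1&\text{if }\rho\le\varepsilon,\ \rho<|g|&\text{(type II)},\\[2pt]-V^{-1}(g-\kappa^5|g|^2e_1)&\text{if }\rho\le\varepsilon,\ \rho=|g|&\text{(type III)}.\end{cases}\tag{3.1}$$

A step of type I has length below $1/\kappa$. For type II we have $|d|\le\kappa^3a^3$. For both II and III,

$$|a|\le\rho,\qquad|d|\le2\kappa\rho<1/\kappa.$$

The iterates therefore stay in $D$. The rule has order 3, and it is of Newton type with $\Omega=\{a\ne0\}$.

The idea is as follows. Steps of type I solve the first likelihood equation nearly, but not exactly. The remaining residual $a$ then sets the length of the steps in the other parameters. Such a step may overshoot badly, but only by reaching a point where $\kappa$ is large, and the residual is still smaller when the other parameters next move. In this way the residual does the work of a stored step length. The extra term in type III keeps the last iterates away from the region $0<a<|g|^2$.

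**LEMMA 3.** *Every run of consecutive steps of type I is finite.*

*Proof.* The run stays on a line where $t$ is constant. On this line $a$ is strictly increasing in $u$, and it has a zero because the sets $\Lambda_c$ are compact. A point of type I is either *left*, with $a\le0$, or *right*, with $a>\varepsilon^2$. Left points move to the right, and right points to the left.

Let $z$ lie on the segment from a point $\theta$ of type I to its successor. By Lemma 1(i) and monotonicity,

$$\kappa(z)\le\kappa(\theta)^2\quad\text{implies that }a(z)\text{ lies between }a(\theta)\text{ and }\varepsilon(\theta)^4.\tag{3.2}$$

In that case $\varepsilon(\theta)^4\le\varepsilon(z)^2$, so $z$ cannot be a point of type I on the side opposite to $\theta$.

Suppose that the run is infinite. If it eventually stays on one side, it converges monotonically to a point of $D$. This is impossible, since the steps have length at least $\kappa^{-2}\varepsilon^4$.

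Otherwise, let $z_1,z_2,\dots$ be the successive points whose successors are on the other side. The step from $z_i$ covers $z_{i+1}$, so $\kappa(z_{i+1})>\kappa(z_i)^2$. Consequently the step from $z_{i+1}$ cannot cover $z_i$, and $z_{i+2}$ lies between $z_i$ and $z_{i+1}$. Then $\kappa$ is unbounded on the compact segment from $z_1$ to $z_2$, which is a contradiction. ∎

**LEMMA 4.** *Let $\theta\ne\hat\theta$ be an iterate of type II or III, with $\rho=\rho(\theta)$. Let $\theta^+$ be the next iterate which is not of type I. Then*

$$\rho(\theta^+)^2\le\rho^2-\tfrac12\rho^{10}.$$

*Proof.* Write $\bar\rho^{\,2}$ for the right side, and put $B=\bar\rho^{\,-1/10}$. Then $\kappa(\theta)\le B$ and $\rho\le2B^{-10}$, and the step $d$ from $\theta$ has $|d|\le B^{-8}$. If $\kappa(\theta^+)>B$, then $\rho(\theta^+)\le\varepsilon(\theta^+)<\bar\rho$, as required.

Otherwise let $z$ be the first iterate after $\theta$ with $\kappa(z)\le B$. It suffices to show that $\rho(z)\le\bar\rho$, since $\bar\rho\le\varepsilon(z)$ then gives $z=\theta^+$. The intermediate iterates have type I and $\kappa>B$, so

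$$z=\theta+d-\sigma he_1,\qquad h\ge0,\quad\sigma=\pm1.$$

If $h>0$, some intermediate step in the direction $-\sigma e_1$ covers $z$. By (3.2),

$$a(z)>0\ \text{ if }\sigma=1,\qquad a(z)\le\rho^4\ \text{ if }\sigma=-1.\tag{3.3}$$

In either case $\sigma(a-a(z))\le2\rho\le B^{-7}$, so Lemma 2 applies with $\theta'=z$. If $h=0$, then $|a-a(z)|\le B|d|\le B^{-7}$, and Lemma 2 applies with both signs.

Let $\theta$ have type II. Then $a=\rho^2$, $\bar a=a-a^5$ and $\mathcal E\le2B^8a^6\le a^5/2$. In each of the three cases, (2.3), together with (3.3) when $h>0$, gives

$$0<a(z)\le a-a^5/2=\bar\rho^{\,2}.$$

Hence $\rho(z)\le\bar\rho$.

Let $\theta$ have type III. Then $g+Vd=\bar ae_1$ with $0<\bar a\le B^5\rho^2$, and $\mathcal E\le8B^4\rho^2\le B^5\rho^2$. From (2.3) and (3.3),

$$h/(2B)\le\mathcal E+\max(\bar a,\rho^4)\le2B^5\rho^2.$$

The second part of (2.3) now yields

$$\rho(z)\le|g(z)|\le\bar a+\mathcal E+2Bh\le9B^7\rho^2\le\bar\rho.\qquad∎$$

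We can now prove the main result.

**THEOREM 1.** *Consider any regular $k$-dimensional exponential family and any observation interior to its convex support. The algorithm (3.1) converges to $\hat\theta$ from every starting value in $D$, and*

$$|\theta_{n+1}-\hat\theta|=O(|\theta_n-\hat\theta|^2)\qquad(n\to\infty).$$

*Proof.* The point $\hat\theta$ is fixed, so we may assume that it is never reached. By Lemma 3 the iterates of types II and III form an infinite sequence $\eta_1,\eta_2,\dots$. By Lemma 4, $\rho(\eta_m)\to0$.

Consider a point of type III with $|g|$ sufficiently small. It and its successor are close to $\hat\theta$, so $\kappa'\le2\kappa$. Lemma 1(ii) gives

$$\big|g'-\kappa^5|g|^2e_1\big|\le16\kappa^4|g|^2\le\kappa^5|g|^2/6.$$

Thus $|g'|\le2\kappa^5|g|^2\le|g|/2$ and $a'\ge|g'|/2\ge|g'|^2$. The successor again has type III, and quadratic convergence follows by induction. This proves the theorem if infinitely many $\eta_m$ have type III.

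It remains to exclude that all $\eta_m=(u_m,t_m)$ with $m$ large have type II. In that case

$$a_m\downarrow0,\qquad|b_m|^2>a_m-a_m^2\ge a_m/2,\qquad t_{m+1}=t_m-a_m^3b_m.$$

*Suppose that infinitely many $\eta_m$ lie in some $\Lambda_c$.* For such a point with $m$ large, the step is $O(a_m^3|b_m|)$. Here and below, the constants depend only on $c$ and the model. At the successor, $a$ has the value $a_m-a_m^5+O(a_m^6)$, which is small and positive. The successor is therefore $\eta_{m+1}$. Moreover,

$$f(\eta_{m+1})-f(\eta_m)=-a_m^3|b_m|^2+O(a_m^4|b_m|)\le-a_m^4/4.$$

So the sequence remains in $\Lambda_c$, and $\sum a_m^4<\infty$. But then $a_{m+1}\ge a_m(1-2a_m^4)$ prevents $a_m$ from tending to zero.

*Suppose instead that $f(\eta_m)\to\infty$.* For $(u,t)\in D$, convexity gives

$$b_m\cdot(t_m-t)\ge f(\eta_m)-f(u,t)-a_m(u_m-u).\tag{3.4}$$

By (2.1) the right side tends to infinity, uniformly for $(u,t)$ in compact subsets of $D$. Put $n_m=b_m/|b_m|$ and $l_m=a_m^3|b_m|$, and note that $l_m\le2\rho(\eta_m)^{9/10}\to0$.

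Apply (3.4) on a closed ball in $D$ with centre $\hat\theta=(\hat u,\hat t)$ and radius $\delta$. For large $m$ it gives $n_m\cdot(t_m-\hat t)\ge\delta$, and hence

$$|t_{m+1}-\hat t|^2\le|t_m-\hat t|^2-\delta l_m.$$

Thus $\sum l_m<\infty$, and $t_m$ has a limit $t_\infty$. The vector $t_m-t_\infty$ is a positive multiple of

$$\bar n_m=\sum_{j\ge m}l_jn_j\Big/\sum_{j\ge m}l_j.$$

Let $\bar n$ be a limit point of these averages. Then $\bar n\cdot(t_\infty-\hat t)\ge\delta$, so $\bar n\ne0$. By (3.4), $\bar n\cdot(t_\infty-t)\ge0$ for every $(u,t)\in D$. Taking $(u,t)=\eta_m$ gives $\bar n\cdot\bar n_m\le0$. In the limit $|\bar n|^2\le0$, a contradiction. ∎

*Example 1.* Take a gamma sample with unknown shape $\beta$ and rate $\lambda$. Let $x$ be the average of $(\log y,-y)$. Then

$$g=\big(\psi(\beta)-\log\lambda-x_1,\ -\beta/\lambda-x_2\big),\qquad\mathrm{dist}(\theta,D^c)=\min(\beta,\lambda),$$

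where $\psi$ is the digamma function. A step of (3.1) needs one evaluation of $\psi$ and its first two derivatives. Theorem 1 applies whenever the observations are not all equal.

## 4. A RATIONAL ALGORITHM

In this section $D=R^k$, so that $\kappa$ is a rational function of $g$ and the second and third cumulants. We remove the case distinctions in (3.1) by means of the weights

$$w=\frac{(\kappa^{33}a)^{1500}}{1+(\kappa^{33}a)^{1500}},\qquad s=\frac{a^6}{a^6+|g|^8}.$$

For $\theta\ne\hat\theta$ the step is

$$d=-w\kappa^{-20}a\,e_1-(1-w)s^2\{sV^{-1}g+(1-s)q\}.\tag{4.1}$$

This is a rational rule of order 3, of Newton type with $\Omega=\{a\ne0\}$. Write it as $d=-\alpha e_1+d^*$, where $\alpha=w\kappa^{-20}a$. Since $s\le\min(1,a^6/|g|^8)$,

$$|d^*|\le2\kappa^2(1-w)s^2|g|,\qquad s|g|\le|a|^{3/4},\qquad s|g|^2\le|a|^{3/2}.\tag{4.2}$$

Put $\nu=\min(|a|,\kappa^{-32})$. Call a point *close* if $|a|\le\kappa^{-32}$, and *far* otherwise. At a far point, $1-w\le\kappa^{-1500}$ and $\frac12\kappa^{-52}\le|\alpha|\le\kappa^{-19}$. Therefore

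$$d=-\alpha(e_1+\omega),\qquad|\omega|\le\kappa^{-16},\qquad|d^*|\le\nu^{45}\qquad\text{at far points}.\tag{4.3}$$

These bounds and (4.2) also show that $|d|\le\nu^{1/2}$ at all points. In the next two lemmas we consider a sequence of iterates with $a_n\ne0$ for all $n$.

**LEMMA 5.** *Let $m<n$ and $\nu_n\ge\nu_m^2$, and let $\sigma$ be the sign of $a_n$. Suppose that for $m<j<n$ the point $\theta_j$ is far, $\nu_j\le\nu_m$, and $a_j$ has sign $\sigma$. Then*

$$|a_n|\le|a_m|-\nu_m^{20}.$$

*If $\theta_m$ is far, then $a_m$ also has sign $\sigma$.*

*Proof.* Put $B=\nu_m^{-1/16}$. Then $\kappa_m\le B^{1/2}$ and $\kappa_n\le B$, while $\kappa_j\ge B^{1/2}$ for $m<j<n$. By (4.3), the points $\theta_m$ and $\theta_n$ are related as in Lemma 2, with $d$ the step from $\theta_m$. Quantities without a subscript refer to $\theta_m$.

Let $\theta_m$ be far with $\sigma a<0$. Lemma 2 and $|d|\le2\kappa^{-20}|a|$ give

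$$|a_n|\le-|a|+\kappa|d|+2B^2|d|^2<0,$$

which is impossible.

Let $\theta_m$ be far with $\sigma a>0$. Now $\kappa=B^{1/2}$, so the step from $\theta_m$ can be included in $h$. We then have $d=0$ and $h\ge B^{-26}/2$. Either $|a|-|a_n|>B^{-7}$, or Lemma 2 gives $|a|-|a_n|\ge h/(2B)$. Both bounds exceed $\nu^{20}$.

Finally let $\theta_m$ be close, so that $|a|=\nu=B^{-16}$. Lemma 2 applies, with $\bar a=(1-\gamma)a$ and

$$\gamma=wv\kappa^{-20}+(1-w)s^3\le1.$$

We have $\alpha^2\le\gamma a^2$, and $|d^*|^2\le4B^2\gamma|a|^{3/2}$ by (4.2). Thus

$$\mathcal E\le20B^4\gamma|a|^{3/2}\le\gamma|a|/2,$$

and $|a_n|\le(1-\gamma/2)|a|$. Since $s\ge\nu^6/(2B^2)$, we have $\gamma\ge\min(\kappa^{-21},s^3)\ge2\nu^{19}$. ∎

**LEMMA 6.** $\sum_n\nu_n^{45}<\infty$.

*Proof.* Call $m$ an *event* if $\theta_m$ is close or $a_ma_{m+1}<0$. We claim that $\nu_n\le\nu_m$ whenever $m$ is an event and $n>m$. If not, take a violating pair with $n-m$ minimal. For $m<j<n$ we then have $\nu_j\le\nu_m$, and $j$ is not an event. So Lemma 5 applies. If $\theta_m$ is close, it gives $\nu_n\le|a_n|<\nu_m$. If $\theta_m$ is far, it shows that $m$ is not an event. Both are contradictions.

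Let $S(\delta)=\{n:\nu_n\ge\delta\}$, and let $N(\delta)$ be its cardinality. If $m<n$ are consecutive elements of $S(\delta)$, the claim shows that no event lies strictly between them. If also $m\notin S(\delta^{1/2})$, Lemma 5 gives $|a_n|\le|a_m|-\delta^{20}$.

On $S(\delta)$ we have $|a_n|\le\kappa_n^{1/2}\le1/\delta$. Cutting $S(\delta)$ after each element of $S(\delta^{1/2})$ therefore leaves blocks of length at most $1+\delta^{-21}$. Hence

$$N(\delta)+1\le\delta^{-22}\{N(\delta^{1/2})+1\}\qquad(\delta\le\tfrac12).$$

Since $N(\delta)=0$ for $\delta>\frac12$, induction gives $N(\delta)+1\le\delta^{-44}$ for $0<\delta<1$. The $i$-th largest $\nu_n$ is thus at most $i^{-1/44}$. ∎

**THEOREM 2.** *Let $D=R^k$, and let the observation be interior to the convex support. The rational algorithm (4.1) converges to $\hat\theta$ unless some iterate satisfies the first likelihood equation $a=0$ exactly. The starting values for which this happens have Lebesgue measure zero.*

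*Proof.* Assume that all $a_n\ne0$. By Lemma 6, both $\nu_n$ and the steps tend to zero.

We first exclude that $f(\theta_n)\to\infty$. In that case (2.1) shows that close points with $n$ large satisfy

$$|g|\ge c_0,\qquad b\cdot(t-\hat t)\ge\tfrac12c_0|t-\hat t|.$$

At these points $s=O(a^6)$ and $\kappa\le|a|^{-1/32}$, so $sV^{-1}g\to0$. The step in $t$ thus has the form $-\lambda\tilde b$, where $\lambda=(1-w)s^2$ and

$$\tilde b\cdot(t-\hat t)\ge\tfrac14c_0|t-\hat t|,\qquad\lambda|\tilde b|^2\to0.$$

For large $n$, such a step does not increase $|t-\hat t|$ when $|t-\hat t|\ge1$. The steps in $t$ from far points are summable by (4.3) and Lemma 6. So $t_n$ is bounded.

For bounded $t$ and large $|u-\hat u|$,

$$a(u-\hat u)\ge f(u,t)-f(\hat u,t)\ge\tfrac12c_0|u-\hat u|.$$

Late iterates in this region are far, and by (4.3) they move $u$ towards $\hat u$. Hence $\theta_n$ is bounded, contrary to $f(\theta_n)\to\infty$.

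Some $\Lambda_c$ with $c>f(\hat\theta)$ therefore contains infinitely many iterates. Those with $n$ large are close, and their values $a_n$ tend to zero. Fix $c_1$ with $f(\hat\theta)<c_1<c$. If $n$ is large and $c_1\le f(\theta_n)\le c$, then $|b_n|$ is bounded away from zero, $s$ is of exact order $a_n^6$, and $d=-s^2q+O(s^3)$. Thus, for a constant $c_2>0$,

$$f(\theta_{n+1})\le f(\theta_n)-c_2a_n^{12},\qquad a_{n+1}=a_n\{1+O(a_n^{18})\}.\tag{4.4}$$

If instead $f(\theta_n)<c_1$, then $f(\theta_{n+1})\le c_1+o(1)$. So the sequence eventually stays in $\Lambda_c$. It cannot eventually stay in $\{f\ge c_1\}$, since (4.4) would give $\sum a_n^{12}<\infty$ and prevent $a_n\to0$. It follows that $\limsup f(\theta_n)\le c_1$. Letting $c_1\downarrow f(\hat\theta)$ proves convergence.

Finally, $\theta\mapsto\theta+d$ is analytic on the connected set $R^k\setminus\{\hat\theta\}$, and its derivative is the identity where $a=0$. Its Jacobian determinant therefore vanishes only on a null set, and inverse images of null sets are null. The hypersurface $\{a=0\}$ is null, and so is the union of its iterated inverse images. ∎

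## 5. TWO CUMULANTS ARE NOT ENOUGH

We shall place a cycle of the Newton-Raphson algorithm so close to $\hat\theta$ that a rule of order 2 and Newton type takes almost the full step. For this we need a cycle which is *attracting*, meaning that the derivative over one period has spectral radius below one.

**LEMMA 7.** *There is a finite sum $\varphi(\xi)=\sum_iw_i\exp(p_i\cdot\xi)$ on $R^k$, with $w_i>0$ and $0$ interior to the convex hull of the $p_i$, whose Newton-Raphson map $\mathcal N(\xi)=\xi-(\nabla^2\varphi)^{-1}\nabla\varphi$ has an attracting cycle of period greater than one.*

*Proof.* It suffices to treat $k=2$, since we may add $\cosh\xi_j$ for each further coordinate. Fix a small $c>0$. For a large integer $L$, let $M=L+3\log L+O(1)$ solve $M^3e^{L-1-M}=c$. The affine map

$$Q(s,y)=(-y/M,\ M(s-L))$$

has order four. Define

$$\varphi=\sum_{i=0}^3\varphi_0\circ Q^i,\qquad\varphi_0(s,y)=e^{-s}(e^y+e^{2y}).$$

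The exponent vectors are $\pm(-1,l)$ and $\pm(lM,1/M)$ for $l=1,2$, so $0$ is interior to their convex hull. Since $\varphi\circ Q=\varphi$, the maps $\mathcal N$ and $Q$ commute.

Let $s=j+z/M$, where $j\in\{0,\dots,L-1\}$ and $(z,y)$ lies in a bounded subset of $C^2$. After multiplication by $e^s$, the terms of $\varphi$ are, for $l=1,2$,

$$e^{ly},\qquad e^{s+y/M+lM(s-L)},\qquad e^{2s-L-l(y+ML)},\qquad e^{s-L-y/M-lMs}.$$

Those of the last three kinds are $O(e^{-L})$, with one exception. For $j=L-1$ and $l=1$, the term of the second kind equals $cM^{-3}e^z\{1+o(1)\}$, and its exponent vector is $(M,1/M)$.

Let $m_i$ denote these multiplied terms, and write the Newton-Raphson step as $(1,0)+\zeta$. Then

$$\Big(\sum m_ip_ip_i^T\Big)\zeta=-\sum m_i(1+p_{i1})p_i.$$

The two terms $e^{ly}$ contribute nothing on the right. The matrix on the left is $A+O(1/M)$, where

$$A=\begin{pmatrix}e^y+e^{2y}&-e^y-2e^{2y}\\-e^y-2e^{2y}&e^y+4e^{2y}\end{pmatrix},\qquad\det A=e^{3y}.$$

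Hence $\zeta=O(M^2e^{-L})$ for $j<L-1$. For $j=L-1$ we get

$$M\zeta_1=-ce^z(4e^{-y}+e^{-2y})+o(1),\qquad\zeta_2=o(1).$$

The first $L-1$ steps change $(z,y)$ by a total of $O(LM^3e^{-L})=o(1)$. In the coordinates $(z,y)=(Ms,y)$, the map $Q\circ\mathcal N^L$ therefore converges, as $L\to\infty$, to

$$\Phi(z,y)=\big(-y,\ z-ce^z(4e^{-y}+e^{-2y})\big).$$

The convergence is locally uniform on $C^2$, so the derivatives converge too.

For $c=0$, $\Phi$ is a rotation with eigenvalues $\pm i$. For small $c>0$ it has a real fixed point near the origin, with non-real conjugate eigenvalues. Their product is $1-ce^z(4e^{-y}+e^{-2y})<1$, so this point is attracting. For large $L$, the map $Q\circ\mathcal N^L$ then has a real attracting fixed point nearby. The same point is an attracting fixed point of $(Q\circ\mathcal N^L)^4=\mathcal N^{4L}$. It is not fixed by $\mathcal N$, whose step there is close to $(1,0)$. ∎

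**THEOREM 3.** *Let $k\ge2$, and consider any rule of order 2 and Newton type. There exist a $k$-dimensional exponential family with finite support, an observation interior to its convex support, and a non-empty open set of starting values from which the iterates stay bounded away from $\hat\theta$.*

*Proof.* Take $\varphi$ from Lemma 7, and let $\xi_1,\dots,\xi_m$ be the distinct points of its cycle. We first arrange that every pair $(\nabla\varphi(\xi_j),\nabla^2\varphi(\xi_j))$ lies in the set $\Omega$ of (2.2).

An identity $\sum_jP_j(p)\exp(p\cdot\xi_j)=0$ in $p$, with polynomials $P_j$, forces all $P_j=0$. Hence linear combinations of some finite set of exponentials realize arbitrary first and second derivatives at $\xi_1,\dots,\xi_m$. Add these exponentials to $\varphi$ with small positive coefficients. Both the attracting cycle and this spanning property persist, and we keep the notation.

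Now take any points $\xi'_j$ near $\xi_j$ and any symmetric matrices $V_j$ near $\nabla^2\varphi(\xi_j)$. A small change of the coefficients achieves

$$\nabla^2\varphi(\xi'_j)=V_j,\qquad\nabla\varphi(\xi'_j)=V_j(\xi'_j-\xi'_{j+1}),$$

with indices modulo $m$. The points $\xi'_j$ then form an attracting cycle. For each $j$, the map from these choices to $(V_j(\xi'_j-\xi'_{j+1}),V_j)$ is continuous and open. The inverse images of $\Omega$ are therefore open and dense, and we make a choice in their intersection.

The cycle has a compact neighbourhood $U$ such that $\mathcal N(U)$ lies in the interior of $U$. We take $U$ so small that $\nabla\varphi\ne0$ and $(\nabla\varphi,\nabla^2\varphi)\in\Omega$ on $U$.

Let $x=0$, and let $\mu$ have mass $1$ at the origin and mass $\lambda^2w_i$ at $p_i/\lambda$. Then $K(\theta)=1+\lambda^2\varphi(\theta/\lambda)$. At $\theta=\lambda\xi$ we have, uniformly for $\xi\in U$ as $\lambda\downarrow0$,

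$$g/\lambda\to\nabla\varphi(\xi),\qquad V\to\nabla^2\varphi(\xi).$$

By (2.2), the iteration expressed in $\xi$ converges uniformly on $U$ to $\mathcal N$. For small $\lambda$ it therefore maps the compact set $\lambda U$ into itself. This set does not contain $\hat\theta$. ∎

Theorems 1 and 3 together determine the number of cumulants needed.

**COROLLARY.** *Let $k\ge2$ and $r\ge2$. There is a rule of order $r$ and Newton type which converges to $\hat\theta$ from every starting value, for every regular $k$-dimensional family and every observation interior to its convex support, if and only if $r\ge3$.*

*Example 2.* The Newton-Raphson step for the reciprocal likelihood in $k$ dimensions is

$$-H^{-1}g=-V^{-1}g/(1+g^TV^{-1}g).$$

It is of Newton type, so the direct extension of (1.1) fails for every $k\ge2$. Theorem 3 applies equally to

$$-V^{-1}g/\{1+c(g^TV^{-1}g)^\gamma\}\qquad\text{and}\qquad-(V+c|g|^\gamma I)^{-1}g$$

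for any fixed $c,\gamma>0$. More generally, it covers every continuously differentiable $F(g,V)$ whose iteration map fixes $\hat\theta$ with derivative zero in all normal location families. Indeed, that condition says that $F(0,V)=0$ and $\partial_gF(0,V)=-V^{-1}$, which implies (2.2).

*Remark.* The rule (3.1) is discontinuous. The rule (4.1) has an exceptional null set, and no rate is claimed for it. We do not know whether a continuous rule of finite order can converge from every starting value in all regular families of a given dimension $k\ge2$. Theorem 3 also leaves open rules of order 2 which are not of Newton type.
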